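\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gs}{{\gamma^*}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pc}{\hat p^{\mathrm{PC}}}
\newcommand{\ct}{\hat p^{\mathrm{CT}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimal Label-Free Outlier Detection\\ under Contaminated Reference Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

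\begin{document}
\maketitle

\begin{abstract}
Outliers hidden in the reference set weaken conformal outlier detection. If they make up a fraction $\varepsilon$ of that set, the standard test at level $\alpha$ has limiting power at most $\alpha/\varepsilon$, however good the detector. Known remedies use annotations or clean data. We determine exactly how much power can be recovered with neither, assuming that outlier scores are stochastically no smaller than inlier scores. The answer depends on the positions of the outliers in the reference sequence through one number: the largest rate $\gs$ such that these positions are distributed as the union of some random set and an independent Bernoulli$(\gs)$ set. At every sample size, no valid test exceeds the Neyman--Pearson power for a null contaminated at rate $\gs$. We construct a single p-value that is valid in finite samples for every placement of the outliers. Under mild identifiability conditions, it attains the bound asymptotically, at all levels, for every stationary ergodic placement that is not i.i.d., and it learns the optimal detector in doing so. For Markov bursts of mean length $\ell$, the rate $\gs$ is about $\varepsilon/\ell^2$. For burst models with a known outlier-free region, a simple trimming rule with exact false discovery rate control already reaches $\gs$. Finally, with $k$ additional clean points, the power remains at most $e\alpha\max\{k+1,1/\gs\}$.
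\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An outlier detector compares a new observation, such as a card payment, with a reference set of past observations that are presumed normal. Conformal inference turns the output of any detector into a p-value by ranking the new score among the reference scores \citep{vovk2005,bates2023}. When the reference set is clean, this controls the type-I error rate in finite samples.

A large reference set usually contains undetected outliers. \citet{bashari2025} showed that, for a reasonable detector, such contamination leaves conformal p-values valid but makes them conservative. The cost can be severe. Suppose that $5\%$ of past payments are frauds and that the detector separates frauds from legitimate payments perfectly. A new fraud ranks among the top $1\%$ of the reference scores only one time in five, so the power at level $0.01$ is $0.2$. Deleting the largest reference scores does not solve the problem, because it also deletes the most extreme inliers and destroys validity. \citet{bashari2025} therefore send those points to an annotator. They identify the need for annotation as a limitation, and they ask how a contaminated set could be cleaned safely without it.

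The ceiling of $0.2$ may look unavoidable without labels, since the suspicious $5\%$ could be a rare kind of legitimate payment. That explanation, however, makes a prediction. Inliers are assumed to be i.i.d., so a rare kind of inlier must be spread independently along the reference sequence. Frauds, intrusions and sensor faults often arrive in campaigns, and their rate often changes over time. The order of the reference data can therefore refute the explanation. Standard conformal p-values discard this order.

\subsection{Outline and Contributions}

We keep the model of \citet{bashari2025}, in which the outliers occupy a fixed, unknown set of positions. We require validity for every such set, so the error guarantee never depends on a model for these positions.

\medskip\noindent\textbf{Q1:} \emph{Which part of the contamination can no label-free method remove?}\medskip

Section~\ref{sec:setup} defines the \emph{scattered rate} $\gs$, the density of the largest i.i.d.\ component of the outlier positions. Let $P_0$ and $P_1$ be the inlier and outlier distributions. Theorem~\ref{thm:converse} bounds the power of every valid test by
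\begin{equation}\label{eq:intro}
\max\bigl\{P_1\psi:\ 0\le\psi\le1,\ (1-\gs)P_0\psi+\gs P_1\psi\le\alpha\bigr\},
\end{equation}
where $P\psi=\int\psi\,dP$. The same argument limits false discovery rate (FDR) procedures. It also limits the value of a small clean set, a resource that \citet{bashari2025} proposed to study.

\medskip\noindent\textbf{Q2:} \emph{Can all of the remaining contamination be removed, without knowing anything about its structure?}\medskip

Our main result, Theorem~\ref{thm:main}, shows that it can. The \texttt{Pattern-Cal} p-value is valid in finite samples for every placement of the outliers. Its power converges to \eqref{eq:intro} for every stationary ergodic placement that is not i.i.d. Thus \eqref{eq:intro} is the exact limit of label-free outlier detection. The maximum in \eqref{eq:intro} runs over all tests on the feature space. When $\gs=0$, the method is therefore asymptotically as powerful as the likelihood ratio test with $P_0$ and $P_1$ known, even if the supplied detector is poor.

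Section~\ref{sec:methods} also gives a much simpler method, \texttt{Context-Trim}, which keeps or discards a point according to its neighbors. It controls the type-I error rate and the FDR exactly, and it can reach the rate $\gs$ when outliers arrive in independent bursts. It is not optimal in general: some contamination can be removed completely although no such trimming rule appreciably reduces it. Section~\ref{sec:examples} computes $\gs$ in examples. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

The closest work is \citet{bashari2025}, whose \texttt{Label-Trim} method removes annotated outliers. \citet{bashari2026} combine a small clean set with untrusted data, at the price of a higher worst-case error level. \citet{clarkson2024} study conformal coverage under contamination, and \citet{wang2026} studies when trimming helps. \citet{deng2026} show that the Benjamini--Hochberg (BH) procedure \citep{bh1995} with $n$ reference points, of which $n_0$ are inliers, inflates the FDR by at most $(n+1)/(n_0+1)$. Theorem~\ref{thm:ct} removes this factor under stochastic dominance. None of these methods uses the order of the reference data.

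Optimal detectors can be learned from a clean sample and a mixed sample \citep{blanchard2010,marandon2024}, or from two samples with different mixing proportions \citep{scott2013}. We have only one sample. We borrow from this literature the irreducibility condition, and the observation that part of one mixture component can be reassigned to the other.

It is known that serial dependence can make a mixture identifiable. Nonparametric hidden Markov models are identifiable \citep{gassiat2016}, and they admit asymptotically optimal multiple testing \citep{sun2009,abraham2022}. Our use of lagged covariances to recover the direction $P_1-P_0$ follows the moment methods of that field \citep{abraham2023}. Those testing guarantees require the hidden labels to be Markov. Requiring finite-sample validity for all label sequences changes the answer: for a Markov chain the attainable contamination rate is small but positive.

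In probability theory, a process with $\gs>0$ is called uniformly upwards extractable \citep{hajek1987,broman2006}. Proposition~\ref{prop:parity} is a stationary version of the parity counterexamples from that work. The burst processes we use are studied by \citet{forsstrom2024}. To our knowledge, the role of $\gs$ as the exact limit of a testing problem is new, as is the procedure that attains it.

\section{Setup and Preliminary Results}\label{sec:setup}

\subsection{Inference with Contaminated Calibration Data}

The data lie in a standard Borel space $\mathcal X$, and $s:\mathcal X\to\mathbb R$ is a fixed, pre-trained score. The reference points are listed in a given order, such as their order of arrival. An unknown \emph{pattern} $y\in\{0,1\}^n$ marks the outliers:
\begin{equation}\label{eq:model}
X_1,\dots,X_n\ \text{are independent},\qquad X_i\sim P_{y_i}.
\end{equation}
An independent test point $X_{n+1}$ has law $P_0$ under the null hypothesis $\mathcal H_0$. Power is computed with $X_{n+1}\sim P_1$. When there are $M$ test points, they are independent of each other and of the reference set.

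\begin{assumption}[Non-adversarial scores]\label{asm:dom}
$P_1(s>t)\ge P_0(s>t)$ for all $t\in\mathbb R$.
\end{assumption}

This is a population counterpart, at all thresholds, of the condition under which \citet{bashari2025} prove conservativeness. A possibly randomized test based on $X_1,\dots,X_{n+1}$ is \emph{valid at level $\alpha$} if its type-I error rate is at most $\alpha$ for every pattern $y$ and every pair $(P_0,P_1)$ satisfying Assumption~\ref{asm:dom}. FDR control at level $q$ is defined in the same way, for every fixed assignment of test labels.

For $\gamma\in[0,1]$, write
\[
\Delta=P_1-P_0,\qquad P_\gamma=P_0+\gamma\Delta,\qquad
\beta_\gamma(\alpha)=\max\{P_1\psi:\ 0\le\psi\le1,\ P_\gamma\psi\le\alpha\}.
\]
The function $\beta_\gamma$ is concave and nondecreasing. For $\gamma>0$ we have $\beta_\gamma(\alpha)\le\min\{1,\alpha/\gamma\}$, with equality if $P_0$ and $P_1$ are mutually singular.

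The standard conformal p-value of a point $x$ is $(1+\#\{i\le n:s(X_i)\ge s(x)\})/(n+1)$. If the fraction of outliers tends to $\varepsilon$, it converges to $P_\varepsilon(s\ge s(x))$. Its limiting power is then at most $\beta_\varepsilon(\alpha)$. Removing a fixed number of annotated points does not change this limit.

\subsection{The Scattered Rate}

To discuss optimality, we let the pattern be a random sequence $Y$, and we assume that \eqref{eq:model} holds conditionally on $Y$.

\begin{definition}\label{def:scattered}
Let $\gamma\in[0,1)$. A finite or infinite random binary sequence $Y$ is \emph{$\gamma$-scattered} if it has the law of $(Y_i'\vee Z_i)_i$, where $Y'$ is some random binary sequence and the $Z_i$ are i.i.d.\ Bernoulli$(\gamma)$ variables independent of $Y'$. The \emph{scattered rate} $\gs$ is the supremum of all such $\gamma$.
\end{definition}

Since $Y_i\ge Z_i$, and $Z_i$ is independent of the other coordinates of $Y$,
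\begin{equation}\label{eq:insertion}
\gs\le\p\bigl(Y_i=1\mid (Y_j)_{j\ne i}\bigr)\quad\text{almost surely}.
\end{equation}
In particular, $\gs$ is at most the contamination rate, with equality for an i.i.d.\ pattern. For a word $w\in\{0,1\}^L$ no longer than $Y$, define
\begin{equation}\label{eq:mw}
m_w(\gamma)=\E\Bigl[\prod_{j:\,w_j=1}(Y_j-\gamma)\prod_{j:\,w_j=0}(1-Y_j)\Bigr].
\end{equation}
The following elementary criterion inverts the operation in Definition~\ref{def:scattered}.

\begin{lemma}\label{lem:words}
$Y$ is $\gamma$-scattered if and only if $m_w(\gamma)\ge0$ for every word $w$. If $\E Y_1<1$, this holds exactly when $\gamma\le\gs$.
\end{lemma}

\subsection{Explaining the Loss of Power}

The outliers marked by $Z$ can be relabeled as inliers without changing the law of the data. A valid test must allow for this second explanation.

\begin{theorem}\label{thm:converse}
Let $(P_0,P_1)$ satisfy Assumption~\ref{asm:dom}, and let $Y\in\{0,1\}^n$ be $\gamma$-scattered.
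\begin{enumerate}
\item[(a)] Every test that is valid at level $\alpha$ has power at most $\beta_\gamma(\alpha)$.
\item[(b)] Suppose that a valid test also receives $k$ independent points known to be inliers. Its power is at most $\beta_\gamma\bigl(\alpha(1-\gamma)^{-k}\bigr)$. If $\gamma>0$, its power is also at most $e\alpha\max\{k+1,1/\gamma\}$.
\item[(c)] Let $\gamma>0$, and let each of $M$ test points be an outlier independently with probability $\pi\in(0,1)$. A procedure that controls the FDR at level $q$ makes a discovery with probability at most
\[
q\,\max\Bigl\{1,\ \frac{\pi(1-\gamma)}{\gamma(1-\pi)}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

These bounds hold for every $n$. They apply even to a valid test designed with knowledge of $P_0$, $P_1$ and the law of $Y$.

Part (b) addresses the question of \citet{bashari2025} about combining a small clean set with a large contaminated one. Consider a perfect detector and an i.i.d.\ pattern of rate $\varepsilon$. The standard method has limiting power $\min\{1,\alpha/\varepsilon\}$, and the randomized conformal test on the clean set has power $\min\{1,\alpha(k+1)\}$. No valid combination of the two sets improves on the better of these by more than a factor $e$.

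This factor cannot be reduced for large $k$. Fix a set $A$ with $P_0(A)=0$ and $P_1(A)=1$. Reject with probability $\min\{1,e\alpha k\}$ if $A$ contains the test point and no clean point. This test is valid because $p(1-p)^k\le1/(ek)$ for all $p\in[0,1]$; a similar device appears in \citet{vovk2025}.

\section{Methods}\label{sec:methods}

\subsection{Key Idea: Judging Points by Their Neighbors}

Trimming the largest scores is invalid because the fate of an inlier depends on its own value. In \eqref{eq:model}, the other points say nothing about the value of an inlier, but they may say a great deal about which positions hold outliers.

More generally, suppose that $P_1(A)\ge P_0(A)\ge p$. For every pattern, every set $B$ and all disjoint index sets $I$ and $J$, independence gives
\begin{equation}\label{eq:key}
\E\Bigl[\prod_{i\in I}\bigl(\one_A(X_i)-p\bigr)\prod_{j\in J}\one_B(X_j)\Bigr]\ge0.
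\end{equation}
For a set with $P_1(A)\ge P_0(A)$, a significantly negative average of such products therefore certifies that $P_0(A)<p$. When $|I|=1$, the certificate amounts to calibrating on the points whose neighbors fall in $B$. When $I$ is arbitrary and outliers rarely fall in $B$, the products reproduce the quantities in \eqref{eq:mw}. Lemma~\ref{lem:words} will show that no other certificates are needed.

\subsection{A Simple but Incomplete Approach: \texttt{Context-Trim}}

Call the odd-indexed reference points the \emph{context}, in the manner of the coding sets of \citet{besag1974}. Apply any rule, possibly a learned one, that uses only the context to select a set $K$ of even indices. Define
\[
\ct(x)=\frac{1+\#\{i\in K:s(X_i)\ge s(x)\}}{1+|K|}.
\]

\begin{theorem}\label{thm:ct}
Suppose that $X_1,\dots,X_n$ are independent and that $\p(s(X_i)>t)\ge P_0(s>t)$ for all $i$ and $t$. Then $\p(\ct(X_{n+1})\le\alpha)\le\alpha$ under $\mathcal H_0$. With $M$ test points, of which $M_0$ are inliers, BH at level $q\in(0,1)$ has $\mathrm{FDR}\le qM_0/M$.
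\end{theorem}

Here every outlier may have its own distribution. The proof works for any fixed split into context and candidates. With an empty context and $K=\{1,\dots,n\}$, it shows that the standard method also controls the FDR exactly under non-adversarial contamination.

Call $Y$ a \emph{burst process} if it is generated as follows. Each finite interval $I\subset\mathbb Z$ is a burst, independently, with probability $\lambda_{|I|}<1$, where $\sum_\ell\ell\lambda_\ell<\infty$. Then $Y_i=1$ exactly when some burst contains $i$.

\begin{proposition}\label{prop:burst}
A burst process has $\gs=\lambda_1$. Suppose that $P_1(B)=0<P_0(B)$, and let $K$ consist of the even $i<n$ with $X_{i-1},X_{i+1}\in B$. Given the context, the retained points are i.i.d.\ from $P_\gs$. Suppose also that $s$ has a continuous distribution under $P_\gs$, and that the likelihood ratio of $P_1$ to $P_0$ is a nondecreasing function of $s$. Then the power given the context is at least
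\[
\beta_\gs(\alpha)\Bigl(1-\frac{2}{\sqrt{\alpha(|K|+1)}}\Bigr).
\]
\end{proposition}

By the ergodic theorem, $|K|$ grows linearly in $n$. In this setting, \texttt{Context-Trim} thus approaches the bound of Theorem~\ref{thm:converse}(a) at the rate $n^{-1/2}$. In general, however, trimming is limited by the right side of \eqref{eq:insertion}, which can be far larger than $\gs$.

\begin{proposition}\label{prop:parity}
For every $\varepsilon\in(0,1/2)$ and $\delta>0$, there is a stationary ergodic pattern with $\gs=0$ such that $|\p(Y_i=1\mid(Y_j)_{j\ne i})-\varepsilon|\le\delta$ almost surely.
\end{proposition}

For this pattern, each point retained by any \texttt{Context-Trim} rule is an outlier with probability at least $\varepsilon-\delta$, given the context. The next method nevertheless removes the effect of this contamination entirely.

\subsection{The \texttt{Pattern-Cal} Method}

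Let $n\ge4$, and set
\[
L_n=\lfloor\log_2n\rfloor,\qquad r_n=6L_n\sqrt{(\log n)/n}.
\]
Fix successively finer measurable partitions of $\mathcal X$, the $n$th having at most $L_n$ cells. Let $\cA_n$ be the collection of unions of cells of the $n$th partition. We require that $\bigcup_n\cA_n$ generate the Borel sets and contain $\{s>t\}$ for every rational $t$. Such partitions are obtained by slowly adding sets from a countable generating family. The sets $\{s>t\}$ with rational $t$ that belong to $\cA_n$ are called \emph{anchors}.

Let $\mathcal G_n$ consist of the functions $\one_A-p$ with $A\in\cA_n$ and $p$ in the grid $\{0,1/n,\dots,1\}$. A \emph{template} is a tuple $g=(g_1,\dots,g_L)$ of elements of $\mathcal G_n$, with $L\le L_n$ and at most three distinct entries. Its sliding average is
\[
\av g=\av{g_1,\dots,g_L}=\frac1n\sum_{i=1}^n\prod_{j=1}^Lg_j(X_{i+j}),
\]
where indices are read modulo $n$, so that only reference points appear.

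Algorithm~\ref{alg:construct} first uses serial dependence to estimate $\Delta$ up to a positive factor, with the anchors fixing its sign. This estimate ranks the cells by likelihood ratio. The algorithm then applies \eqref{eq:key} to bound the inlier probability of each candidate rejection region. Algorithm~\ref{alg:test} turns these bounds into a p-value.

\begin{algorithm}[htb]
\caption{\texttt{Pattern-Cal} (construction phase)}\label{alg:construct}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the ordered reference points $X_1,\dots,X_n$.
\STATE For each anchor $H$ and each tuple $h=(h_1,\dots,h_L)$ with $1\le L<L_n$ and $h_j\in\{\one_H,1\}$, define
\[
\Gamma(A)=\av{\one_A,h_1,\dots,h_L}-\av{\one_A}\av{h_1,\dots,h_L},\qquad A\in\cA_n.
\]
Select a pair $(H,h)$ that maximizes $|\Gamma(H)|$.
\IF{there is no anchor or $|\Gamma(H)|\le3r_n$}
\STATE Let $\cC$ be the collection of anchors.
\ELSE
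\STATE Put $D=\operatorname{sign}(\Gamma(H))\,\Gamma$. Sort the cells $C$ by decreasing $D(C)/\av{\one_C}$, with $0/0=0$.
\STATE Let $\cC$ consist of those unions $A$ of initial segments of this list for which $D(A)>3r_n$.
\ENDIF
\STATE For $A\in\cC$, let $U(A)$ be the smallest grid point $p$ such that $\av g<-r_n$ for some $B\in\cA_n$ and some template $g$ with entries in $\{\one_A-p,\one_B\}$. If there is none, put $U(A)=1$.
\STATE \textbf{Output:} the nested collection $\cC$ and the bounds $U$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{\texttt{Pattern-Cal} (testing phase)}\label{alg:test}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a test point $x$, the output $(\cC,U)$ of Algorithm~\ref{alg:construct}, and a level $\alpha$.
\STATE Compute $\pc(x)=\min\bigl\{1,\ n^{-2}+\min\{U(A):x\in A\in\cC\}\bigr\}$, with $\min\emptyset=1$.
\STATE \textbf{Output:} declare $x$ an outlier if $\pc(x)\le\alpha$.
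\end{algorithmic}
\end{algorithm}

There are only polynomially many templates. Given the cell of each point, the method therefore runs in time polynomial in $n$.

The power guarantee needs three further conditions. None of them is needed for validity.

\begin{assumption}\label{asm:power}
(i) $P_1(s>t)>P_0(s>t)$ for some $t$. (ii) $\inf\{P_1(B)/P_0(B):P_0(B)>0\}=0$. (iii) $P_0$ and $P_1$ have no atoms.
\end{assumption}

Condition (i) says that the score is better than chance. Condition (ii) is the irreducibility convention of \citet{blanchard2010}. If the infimum equals $\kappa>0$, then $P_1$ contains the component $\kappa P_0$, and counting the draws from that component as inliers restores (ii). Condition (iii) can be arranged by appending an independent uniform coordinate to each point.

We say that patterns $y^{(n)}\in\{0,1\}^n$ have \emph{limiting law} $\nu$ if the relative frequency of each finite word in $y^{(n)}$ converges to its probability under $\nu$. Such a law is stationary.

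\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} under Assumption~\ref{asm:dom}.
\begin{enumerate}
\item[(a)] For every $n\ge4$, every pattern and every $\alpha\in(0,1)$,
\[
\p\bigl(\pc(X_{n+1})\le\alpha\bigr)\le\alpha\qquad\text{under }\mathcal H_0.
\]
For $q\in(n^{-2},1)$, BH applied to these p-values at level $q-n^{-2}$ has $\mathrm{FDR}\le q$.
\item[(b)] Suppose that Assumption~\ref{asm:power} holds. Let the patterns have a limiting law $\nu$ that is not i.i.d., and let $\gs$ be the scattered rate of $\nu$. Then, for every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\ \p\bigl(\pc(X_{n+1})\le\alpha\bigr)\ge\beta_\gs(\alpha)\qquad\text{when }X_{n+1}\sim P_1.
\]
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:converse} and~\ref{thm:main} answer both questions.

\begin{corollary}[The limit of label-free detection]\label{cor:exact}
Let $Y$ be stationary, ergodic and not i.i.d., and let Assumptions~\ref{asm:dom} and~\ref{asm:power} hold. For every $\alpha\in(0,1)$,
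\[
\lim_{n\to\infty}\ \sup_{\phi\text{ valid at level }\alpha}\mathrm{Power}(\phi)
=\lim_{n\to\infty}\mathrm{Power}\bigl(\one\{\pc\le\alpha\}\bigr)=\beta_\gs(\alpha).
\]
\end{corollary}

The excluded case is simple. For an i.i.d.\ pattern, $\gs=\varepsilon$, and the standard method attains the bound if $s$ is a continuous likelihood ratio score. The detector cannot be learned in that case, because the law of the reference set depends only on $P_\varepsilon$.

\begin{corollary}[Multiple testing]\label{cor:fdr}
In the setting of Corollary~\ref{cor:exact}, suppose also that $\inf\{P_0(A)/P_1(A):P_1(A)>0\}=0$. Let each of $M$ test points be an outlier independently with probability $\pi$, and let $n,M\to\infty$. If $\gs<q\pi$, then the BH procedure of Theorem~\ref{thm:main}(a) discovers at least a fixed positive fraction of the test outliers, with probability tending to one. If $P_0$ and $P_1$ are mutually singular, the discovered fraction tends to one in probability.
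\end{corollary}

Theorem~\ref{thm:converse}(c) gives the other side. For $\gs>q\pi/(1-\pi)$, the probability of any discovery stays bounded away from one. For rare outliers, the transition therefore occurs at $\gs\approx q\pi$.

\section{Examples}\label{sec:examples}

\paragraph{Markov bursts.}
Let $Y$ be a stationary Markov chain with $\p(0\to1)=u>0$ and $\p(1\to0)=v>0$, where $u+v\le1$. Its contamination rate is $\varepsilon=u/(u+v)$, and its runs of outliers have mean length $\ell=1/v$. By Theorem~3.1 of \citet{forsstrom2024}, every such chain is a burst process. In a burst process, $\lambda_1=\p(Y_2=1\mid Y_1=Y_3=0)$. Hence
\[
\gs=\frac{uv}{uv+(1-u)^2}\approx\frac{\varepsilon}{\ell^2}\qquad\text{for small }\varepsilon.
\]
Table~\ref{tab:markov} evaluates this formula for the example in the introduction. For multiple testing in that example, take $\pi=0.05$ and $q=0.1$. With an i.i.d.\ pattern, every FDR-controlling procedure finds nothing at least $90\%$ of the time. With $\ell=4$, asymptotically all test outliers can be found.

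\begin{table}[htb]
\centering
\caption{The optimal limiting power for Markov patterns, with $\varepsilon=0.05$ and mutually singular $P_0$ and $P_1$. The standard method achieves at most the values in the first column.}\label{tab:markov}
\begin{tabular}{lccccc}
\toprule
 & i.i.d. & $\ell=2$ & $\ell=3$ & $\ell=4$ & $\ell=10$\\
\midrule
Scattered rate $\gs$ & 0.05 & 0.0137 & 0.0060 & 0.0034 & 0.00053\\
Power at $\alpha=0.01$ & 0.20 & 0.73 & 1 & 1 & 1\\
Power at $\alpha=0.001$ & 0.02 & 0.07 & 0.17 & 0.30 & 1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Batches of varying quality.}
Suppose that the reference set consists of finitely many consecutive batches, with limiting proportions $a_j>0$ and unknown boundaries. The labels are independent, with rate $\theta_j<1$ in batch $j$, and the rates are not all equal. The limiting law is almost surely a mixture of i.i.d.\ laws. Both this law and the finite pattern are $(\min_j\theta_j)$-scattered. For the word consisting of a one followed by $b$ zeros,
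\[
m_w(\gamma)=\sum_ja_j(\theta_j-\gamma)(1-\theta_j)^b,
\]
which is negative for large $b$ whenever $\gamma>\min_j\theta_j$. Thus $\gs=\min_j\theta_j$, and Theorems~\ref{thm:converse} and~\ref{thm:main} again match.

\paragraph{Bounded runs.}
A $\gamma$-scattered pattern has $\p(Y_1=\dots=Y_L=1)\ge\gamma^L$ for every $L$. Every stationary pattern whose runs of outliers have bounded length therefore has $\gs=0$. This includes periodic faults.

\section{Discussion}

We have shown that the power available without labels is governed by the scattered rate of the contamination, which can be much smaller than its total rate. Asymptotically, annotation is needed only for the scattered part. A practical consequence is that the order of the reference data should be recorded before those data are shuffled or split.

The results have three limitations. First, both methods use the assumption of i.i.d.\ inliers more heavily than the standard method does. A cluster of unusual but legitimate observations would be treated as contamination.

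Second, the power guarantee for \texttt{Pattern-Cal} is asymptotic. Its constants are chosen for simple proofs and are too large for ordinary sample sizes, so \texttt{Context-Trim} is the method to use in practice. We report no experiments. No convergence rate can hold uniformly over pattern laws: take an i.i.d.\ pattern and force every $N$th point to be an inlier, with a random phase. Then $\gs=0$, yet the first $n$ labels are within total variation distance $n/N$ of an i.i.d.\ sequence.

Third, learning the detector uses the common outlier distribution in \eqref{eq:model}. If $\cC$ is always taken to be the collection of anchors, the proof of Theorem~\ref{thm:main}(a) applies under the weaker assumptions of Theorem~\ref{thm:ct}. The optimal power with several types of outliers remains open.

\begin{thebibliography}{99}\small

\bibitem[Abraham et~al.(2022)]{abraham2022}
K.~Abraham, I.~Castillo, and E.~Gassiat. Multiple testing in nonparametric hidden Markov models: An empirical Bayes approach. \emph{J. Mach. Learn. Res.}, 23, 2022.

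\bibitem[Abraham et~al.(2023)]{abraham2023}
K.~Abraham, E.~Gassiat, and Z.~Naulet. Fundamental limits for learning hidden Markov model parameters. \emph{IEEE Trans. Inf. Theory}, 69, 2023. arXiv:2106.12936.

\bibitem[Bashari et~al.(2025)]{bashari2025}
M.~Bashari, M.~Sesia, and Y.~Romano. Robust conformal outlier detection under contaminated reference data. In \emph{ICML}, 2025. arXiv:2502.04807.

\bibitem[Bashari et~al.(2026)]{bashari2026}
M.~Bashari, Y.~Lee, R.~M. Lotan, E.~Dobriban, and Y.~Romano. General synthetic-powered inference. In \emph{ICML}, 2026. arXiv:2509.20345.

\bibitem[Bates et~al.(2023)]{bates2023}
S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano, and M.~Sesia. Testing for outliers with conformal p-values. \emph{Ann. Statist.}, 51(1):149--178, 2023.

\bibitem[Benjamini and Hochberg(1995)]{bh1995}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57(1):289--300, 1995.

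\bibitem[Benjamini and Yekutieli(2001)]{by2001}
Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29(4):1165--1188, 2001.

\bibitem[Besag(1974)]{besag1974}
J.~Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B}, 36, 1974.

\bibitem[Blanchard et~al.(2010)]{blanchard2010}
G.~Blanchard, G.~Lee, and C.~Scott. Semi-supervised novelty detection. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem[Broman et~al.(2006)]{broman2006}
E.~I. Broman, O.~H\"aggstr\"om, and J.~E. Steif. Refinements of stochastic domination. \emph{Probab. Theory Related Fields}, 136, 2006. arXiv:math/0504532.

\bibitem[Clarkson et~al.(2024)]{clarkson2024}
J.~Clarkson, W.~Xu, M.~Cucuringu, and G.~Reinert. Split conformal prediction under data contamination. In \emph{COPA}, 2024.

\bibitem[Deng and Fu(2026)]{deng2026}
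M.~Deng and Y.~Fu. The randomized BH procedure: A generalized framework encompassing conformal and competition tests. arXiv:2607.07245, 2026.

\bibitem[Forsstr\"om et~al.(2024)]{forsstrom2024}
M.~P. Forsstr\"om, N.~Gantert, and J.~E. Steif. Poisson representable processes. arXiv:2401.13412, 2024.

\bibitem[Gassiat et~al.(2016)]{gassiat2016}
E.~Gassiat, A.~Cleynen, and S.~Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Stat. Comput.}, 26, 2016.

\bibitem[Hajek and Berger(1987)]{hajek1987}
B.~Hajek and T.~Berger. A decomposition theorem for binary Markov random fields. \emph{Ann. Probab.}, 15, 1987.

\bibitem[Marandon et~al.(2024)]{marandon2024}
A.~Marandon, L.~Lei, D.~Mary, and E.~Roquain. Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.}, 52(1):157--183, 2024.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

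\bibitem[Scott et~al.(2013)]{scott2013}
C.~Scott, G.~Blanchard, and G.~Handy. Classification with asymmetric label noise: Consistency and maximal denoising. In \emph{COLT}, 2013.

\bibitem[Storey et~al.(2004)]{storey2004}
J.~D. Storey, J.~E. Taylor, and D.~Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. \emph{J. R. Stat. Soc. B}, 66, 2004.

\bibitem[Sun and Cai(2009)]{sun2009}
W.~Sun and T.~T. Cai. Large-scale multiple testing under dependence. \emph{J. R. Stat. Soc. B}, 71, 2009.

\bibitem[Vovk(2025)]{vovk2025}
V.~Vovk. Inductive randomness predictors: Beyond conformal. In \emph{COPA}, 2025.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wang(2026)]{wang2026}
C.~Wang. When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204, 2026.

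\end{thebibliography}

\appendix

\section{Mathematical Proofs}\label{app:proofs}

\subsection{Auxiliary Technical Results}

\begin{lemma}\label{lem:conc}
Fix a pattern in \eqref{eq:model}. Let $\cE_n$ be the event that $|\av g-\E\av g|\le r_n$ for every template $g$. Then $\p(\cE_n)\ge1-n^{-2}$.
\end{lemma}

\begin{proof}
We have $|\cA_n|\le n$ and $|\mathcal G_n|\le2n^2$. The number of templates is thus at most $(2n^2)^3\sum_{L\le L_n}3^L\le12n^8$. Changing one observation changes at most $L_n$ of the products in $\av g$, each by at most $2$. The bounded differences inequality \citep{mcdiarmid1989} gives
\[
\p\bigl(|\av g-\E\av g|>r_n\bigr)\le2\exp\bigl(-nr_n^2/(2L_n^2)\bigr)=2n^{-18}.
\]
A union bound gives a failure probability of at most $24n^{-10}\le n^{-2}$.
\end{proof}

Optional stopping is a standard route to FDR control \citep{storey2004}. The next lemma adapts it to calibration scores with unequal distributions.

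\begin{lemma}\label{lem:stop}
Let $S_1,\dots,S_N$ be independent real random variables. Suppose that $b_i(t):=\p(S_i>t)\ge a(t)$ for all $i$ and $t$, where $a$ is the survival function of a real random variable. Put $V(t)=\#\{i:S_i>t\}$. Let $\mathcal F_t$ be generated by the indicators $\one\{S_i>u\}$, $u\le t$, and by a random vector independent of $(S_i)_i$. Every stopping time $\tau\in(-\infty,\infty]$ satisfies, with $a(\infty)=0$,
\[
\E\Bigl[\frac{a(\tau)}{1+V(\tau)}\Bigr]\le\frac1{N+1}.
\]
\end{lemma}

\begin{proof}
Fix $z\in(0,1)$. By right continuity, $\{t:a(t)>z\}$ is an open half-line $(-\infty,t_z)$. On it, define
\[
W_z(t)=\prod_{i=1}^N\Bigl(1-z\,\frac{\one\{S_i>t\}}{b_i(t)}\Bigr).
\]
The factors are independent right-continuous martingales with values in $[0,1]$ and mean $1-z$. Hence $W_z$ is a bounded nonnegative martingale with mean $(1-z)^N$. Stopping at $\tau\wedge t$ and letting $t\uparrow t_z$ gives
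\[
\E\bigl[W_z(\tau)\one\{a(\tau)>z\}\bigr]\le(1-z)^N.
\]
On $\{a(\tau)>z\}$ we have $W_z(\tau)\ge(1-z/a(\tau))^{V(\tau)}$, because $b_i\ge a$. Integrating over $z$ yields
\[
\E\Bigl[\frac{a(\tau)}{1+V(\tau)}\Bigr]
=\E\int_0^{a(\tau)}\Bigl(1-\frac z{a(\tau)}\Bigr)^{V(\tau)}dz
\le\int_0^1(1-z)^N\,dz=\frac1{N+1}.\qedhere
\]
\end{proof}

\subsection{The Scattered Rate and the Loss of Power}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Suppose that $Y=Y'\vee Z$. Given $Y'$, the coordinates of $Y$ are independent, and
\[
\E[Y_j-\gamma\mid Y']=(1-\gamma)Y_j',\qquad \E[1-Y_j\mid Y']=(1-\gamma)(1-Y_j').
\]
Therefore
\begin{equation}\label{eq:invert}
m_w(\gamma)=(1-\gamma)^L\,\p\bigl((Y_1',\dots,Y_L')=w\bigr)\ge0.
\end{equation}

Conversely, suppose that the numbers $\mu(w)=m_w(\gamma)/(1-\gamma)^L$ are nonnegative. The empty word has $\mu=1$. Also $\mu(w0)+\mu(w1)=\mu(w)$, because $(1-Y_j)+(Y_j-\gamma)=1-\gamma$. By Kolmogorov's extension theorem, $\mu$ gives the marginals of a random sequence $Y'$. By \eqref{eq:invert}, $Y'\vee Z$ has the same moments $m_w(\gamma)$ as $Y$. These moments determine the law, since $y-\gamma$ and $1-y$ span the functions on $\{0,1\}$.

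A Bernoulli$(\gamma)$ variable is the maximum of two independent Bernoulli variables, one of which has any prescribed rate $\gamma'\le\gamma$. So the admissible rates form an interval starting at $0$. The word $w=1$ shows that this interval lies in $[0,\E Y_1]$. If $\E Y_1<1$, it is closed, because each $m_w$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Realize $Y$ as $Y'\vee Z$. Given $Y'$, the reference points are independent, with law $P_\gamma$ where $Y_i'=0$ and law $P_1$ where $Y_i'=1$. This is the model \eqref{eq:model} with pattern $Y'$ and pair $(P_\gamma,P_1)$, and that pair satisfies Assumption~\ref{asm:dom}. We call it the relabeled model.

(a) For a valid test $\phi$, let $\psi(x)=\E\phi(X_1,\dots,X_n,x)$. Validity in the relabeled model, averaged over $Y'$, gives $P_\gamma\psi\le\alpha$. The power is $P_1\psi$, which is thus at most $\beta_\gamma(\alpha)$.

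(b) Define $\psi$ as before, averaging also over $k$ clean points with law $P_0^{\otimes k}$. In the relabeled model, the clean points have law $P_\gamma^{\otimes k}\ge(1-\gamma)^kP_0^{\otimes k}$. Validity gives $(1-\gamma)^kP_\gamma\psi\le\alpha$, which proves the first bound. The pattern is also $\gamma'$-scattered for $\gamma'=\min\{\gamma,1/(k+1)\}$, and $(1-\gamma')^k\ge1/e$. The power is therefore at most $\beta_{\gamma'}(e\alpha)\le e\alpha/\gamma'$.

(c) After replacing $\gamma$ by $\min\{\gamma,\pi\}$, we may assume $\gamma\le\pi$. Write the test labels as $Y_{n+j}=Y'_{n+j}\vee Z_{n+j}$, where $Y'_{n+j}$ has rate $(\pi-\gamma)/(1-\gamma)$ and $Z_{n+j}$ has rate $\gamma$, all independently. In the relabeled model, test point $j$ is an inlier exactly when $Y'_{n+j}=0$. This event is certain if $Y_{n+j}=0$, and
\[
\p(Y'_{n+j}=0\mid Y_{n+j}=1)=\frac{\gamma(1-\pi)}{\pi(1-\gamma)}=:\zeta\le1.
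\]
Given all the labels $Y$, the data are independent of $Y'$. Hence $\p(Y'_{n+j}=0\mid\text{data})\ge\zeta$ for every $j$. Whenever a discovery is made, the false discovery proportion in the relabeled model thus has conditional mean at least $\zeta$. FDR control in that model gives $q\ge\zeta\,\p(\text{a discovery is made})$.
\end{proof}

\subsection{Validity and Power of \texttt{Context-Trim}}

\begin{proof}[Proof of Theorem~\ref{thm:ct}]
Condition on the context. Then $K$ is fixed, and its $N=|K|$ scores satisfy the assumptions of Lemma~\ref{lem:stop} with $a(t)=P_0(s>t)$. Let $T_1,\dots,T_M$ be the test scores, and let $R$ be the number of BH rejections. Fix an inlier $j$, and define
\[
R_j(t)=1+\#\{l\ne j:T_l>t\},\qquad
\tau=\inf\Bigl\{t:\frac{1+V(t)}{N+1}\le\frac{qR_j(t)}M\Bigr\}.
\]
Since $q<1$, we have $\tau>-\infty$. Both sides of the inequality are right-continuous step functions, so the inequality holds at $\tau$ whenever $\tau<\infty$. The time $\tau$ is independent of $T_j$. It is a stopping time as in Lemma~\ref{lem:stop}, with $(T_l)_{l\ne j}$ as the independent vector.

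Suppose that $j$ is rejected, and let $t^*$ be the smallest rejected score. The rejected points are those with scores at least $t^*$, and the p-value at $t^*$ is at most $qR/M$. For $t$ just below $t^*$, this p-value equals $(1+V(t))/(N+1)$, and $R_j(t)=R$. Hence $\tau<t^*\le T_j$. There are then $R_j(\tau)$ test scores above $\tau$, each with p-value at most $qR_j(\tau)/M$, so $R\ge R_j(\tau)$. It follows that
\[
\frac{\one\{j\text{ is rejected}\}}{R\vee1}\le\frac{\one\{T_j>\tau\}}{R_j(\tau)}
\le\frac{q(N+1)}M\cdot\frac{\one\{T_j>\tau\}}{1+V(\tau)}.
\]
Integrating out $T_j$ replaces the indicator on the right by $a(\tau)$. By Lemma~\ref{lem:stop}, the expectation is at most $q/M$. Summing over the inliers proves the FDR bound. The type-I error bound is the case $M=M_0=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:burst}]
The bursts of length one are i.i.d.\ and independent of the other bursts, so $\gs\ge\lambda_1$. The event $Y_{i-1}=Y_{i+1}=0$ has positive probability and is independent of whether $\{i\}$ is a burst. On this event, $\{i\}$ is the only burst that can contain $i$. Thus $\p(Y_i=1\mid Y_{i-1}=Y_{i+1}=0)=\lambda_1$, and \eqref{eq:insertion} gives $\gs\le\lambda_1$.

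Condition on the context and on all burst indicators other than those of the even singletons. This fixes $K$ and leaves the remaining indicators i.i.d.\ Bernoulli$(\lambda_1)$. Since $P_1(B)=0$, both neighbors of each $i\in K$ are inliers almost surely. So $Y_i$ is the indicator that $\{i\}$ is a burst, and the retained points are i.i.d.\ from $P_\gs$.

Let $N=|K|$ and $x=\alpha(N+1)$. The power bound is trivial for $x<1$. Otherwise, put $j=\lfloor x\rfloor$. The test rejects above the $j$th largest retained score. The $P_\gs$-probability $Q$ of this region is Beta$(j,N+1-j)$, and by the Neyman--Pearson lemma its $P_1$-probability is $\beta_\gs(Q)$. We have $\E Q\ge\alpha-1/(N+1)$ and $\operatorname{Var}Q\le\alpha/(N+1)$. Concavity and monotonicity give $\beta_\gs(Q)\ge\beta_\gs(\alpha)\min\{1,Q/\alpha\}$. Finally,
\[
\E\min\{1,Q/\alpha\}=1-\frac{\E(\alpha-Q)_+}\alpha\ge1-\frac1x-\frac1{\sqrt x}\ge1-\frac2{\sqrt x}.\qedhere
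\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Write $|w|$ for the number of ones in a word $w$. Cut $\mathbb Z$ into blocks by a stationary renewal process whose block lengths have probabilities proportional to $\ell^{-3}$, $\ell\ge1$. Fix $\eta\in(0,1)$. Fill the blocks independently, giving a word $w$ of length $\ell$ probability proportional to
\[
\bigl(1+\eta(-1)^{|w|}\bigr)\,\varepsilon^{|w|}(1-\varepsilon)^{\ell-|w|}.
\]
The current block's word and the position within it form an irreducible, positive recurrent Markov chain. The resulting pattern $Y$ is therefore stationary and ergodic.

Given the blocks and all other coordinates, the odds of $Y_i=1$ are within a factor $(1+\eta)/(1-\eta)$ of $\varepsilon/(1-\varepsilon)$. For small $\eta$, the conditional probability is thus within $\delta$ of $\varepsilon$ and at most $1/2$. Both bounds persist after averaging over the blocks.

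Let $\sigma=1-2\varepsilon\in(0,1)$. For $j$ coordinates in a block of length $\ell$, the mean of $(-1)$ raised to their sum is
\[
\frac{\sigma^j+\eta\sigma^{\ell-j}}{1+\eta\sigma^\ell}.
\]
This is nonnegative, and it is at least $\eta$ when $j=\ell$. The interval $\{1,\dots,L\}$ is a block with probability $cL^{-3}$, for a constant $c>0$. With $\Sigma_L=Y_1+\dots+Y_L$, independence across blocks gives
\begin{equation}\label{eq:parity}
\E(-1)^{\Sigma_L}\ge c\eta L^{-3}.
\end{equation}

Suppose that $Y=Y'\vee Z$ at some rate $\gamma\in(0,1/2)$, and let $\Sigma_L'=Y_1'+\dots+Y_L'\le\Sigma_L$. Then $|\E[(-1)^{\Sigma_L}\mid Y']|=(1-2\gamma)^{L-\Sigma_L'}$, and so
\[
\E(-1)^{\Sigma_L}\le\E(1-2\gamma)^{L-\Sigma_L}\le(1-\gamma)^L.
\]
The last step holds because each $Y_i$ is zero with probability at least $1/2$, given its predecessors. This contradicts \eqref{eq:parity} for large $L$. Hence $\gs=0$.
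\end{proof}

\subsection{Validity and Optimality of \texttt{Pattern-Cal}}

\subsubsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{proof}
Fix the pattern $y$, write $\bar y$ for its mean, and work on the event $\cE_n$ of Lemma~\ref{lem:conc}.

\emph{Every $A\in\cC$ has $\Delta(A)\ge0$.}
For anchors, this is Assumption~\ref{asm:dom}. For a pair $(H,h)$ in Algorithm~\ref{alg:construct}, put
\[
b_i=\prod_{j=1}^LP_{y_{i+j}}h_j,\qquad c(h)=\frac1n\sum_{i=1}^n(y_i-\bar y)\,b_i,
\]
with indices modulo $n$. Independence and the identity $P_{y_i}(A)=P_0(A)+y_i\Delta(A)$ give
\[
\E\av{\one_A,h_1,\dots,h_L}-\E\av{\one_A}\,\E\av{h_1,\dots,h_L}=c(h)\Delta(A).
\]
The three averages lie in $[0,1]$, and each is within $r_n$ of its mean. Hence, simultaneously for all pairs $(H,h)$ and all $A\in\cA_n$,
\begin{equation}\label{eq:Gamma}
|\Gamma(A)-c(h)\Delta(A)|\le3r_n.
\end{equation}
Suppose that the selected pair has $|\Gamma(H)|>3r_n$. Then $c(h)\Delta(H)$ is nonzero and has the sign of $\Gamma(H)$. Since $\Delta(H)\ge0$, so does $c(h)$. Thus
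\begin{equation}\label{eq:D}
\bigl|D(A)-|c(h)|\,\Delta(A)\bigr|\le3r_n\qquad\text{for all }A\in\cA_n,
\end{equation}
and $D(A)>3r_n$ implies $\Delta(A)>0$.

\emph{Every $A\in\cC$ has $P_0(A)\le U(A)$.}
Let $p\le P_0(A)$ be a grid point. Since $\Delta(A)\ge0$, the functions $\one_A-p$ and $\one_B$ have nonnegative means under both $P_0$ and $P_1$. By independence, any template $g$ built from them has $\E\av g\ge0$, and so $\av g\ge-r_n$. No such $p$ meets the condition defining $U(A)$, which proves the claim. The event $\cE_n$ covers all templates at once, so the data-dependent choice of $A$ causes no difficulty.

\emph{Conclusion.}
For $\alpha<1$, the region $\{\pc\le\alpha\}$ is the union of the sets $A\in\cC$ with $U(A)\le\alpha-n^{-2}$. Because $\cC$ is nested, this region is empty or is one of those sets. On $\cE_n$, therefore,
\begin{equation}\label{eq:conditional}
P_0(\pc\le\alpha)\le(\alpha-n^{-2})_+\qquad\text{for all }\alpha\in(0,1).
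\end{equation}
For $\alpha\ge n^{-2}$, adding $\p(\cE_n^c)\le n^{-2}$ proves the type-I error bound. For $\alpha<n^{-2}$, the test never rejects.

Given a reference sample in $\cE_n$, the test p-values are independent, and by \eqref{eq:conditional} the null ones are super-uniform. For such p-values, BH has FDR at most its nominal level \citep{bh1995,by2001}. The overall FDR is thus at most $(q-n^{-2})+n^{-2}=q$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
Take any sequence of reference samples in which the $n$th sample belongs to $\cE_n$. We show that $\liminf_nP_1(\pc\le\alpha)\ge\beta_\gs(\alpha)$ along it. Since the sequence is arbitrary and $\p(\cE_n)\to1$, this proves the theorem.

Let $Y\sim\nu$ and $\varepsilon=\E Y_1$. Because $\nu$ is not i.i.d., $0<\varepsilon<1$. Also $\bar y\to\varepsilon$ and $\gs\le\varepsilon$.

\emph{Step 1: serial dependence is detected.}
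By Assumption~\ref{asm:power}(i) and right continuity, $H_0=\{s>t\}$ has $\Delta(H_0)>0$ for some rational $t$. This set is an anchor for all large $n$.

If $Y_1$ were independent of $(Y_2,Y_3,\dots)$, stationarity would make $Y$ i.i.d. So there is a finite set $J\subset\{2,3,\dots\}$ with $\operatorname{Cov}(Y_1,\prod_{j\in J}Y_j)\ne0$. Substitute
\[
Y_j=\frac{P_{Y_j}(H_0)-P_0(H_0)}{\Delta(H_0)}
\]
and expand the product. This gives a nonempty $J'\subset J$ with
\[
c_\infty:=\operatorname{Cov}\Bigl(Y_1,\prod_{j\in J'}P_{Y_j}(H_0)\Bigr)\ne0.
\]
Let $h^0$ be the tuple of length $\max J'-1$ with $h^0_{j-1}=\one_{H_0}$ for $j\in J'$ and all other entries equal to $1$. Convergence of the word frequencies gives $c(h^0)\to c_\infty$; the boundedly many windows that wrap around do not affect the limit.

By \eqref{eq:Gamma}, the pair $(H_0,h^0)$ has $|\Gamma(H_0)|\to|c_\infty|\Delta(H_0)>0$. For the selected pair $(H,h)$, the value $|\Gamma(H)|$ is at least as large, and $|c(h)|\ge|\Gamma(H)|-3r_n$. Hence, for all large $n$, the algorithm takes its second branch, and \eqref{eq:D} holds with $|c(h)|\ge c_0$ for a constant $c_0>0$.

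\emph{Step 2: the ranking of the cells is consistent.}
Let $G=P_\varepsilon$ and $\rho=d\Delta/dG$. Then $|\rho|\le\Lambda:=1/\min\{\varepsilon,1-\varepsilon\}$. On a cell $C$, let $\hat\rho$ equal $D(C)/(|c(h)|\av{\one_C})$, clipped to $[-\Lambda,\Lambda]$.

We have $\E\av{\one_C}=G(C)+(\bar y-\varepsilon)\Delta(C)$. On cells with $G(C)\ge\sqrt{r_n}$, the event $\cE_n$ and \eqref{eq:D} thus give
\[
\Bigl|\frac{\av{\one_C}}{G(C)}-1\Bigr|\le\sqrt{r_n}+\Lambda|\bar y-\varepsilon|,
\qquad
\Bigl|\frac{D(C)}{|c(h)|\,G(C)}-\frac{\Delta(C)}{G(C)}\Bigr|\le\frac{3\sqrt{r_n}}{c_0}.
\]
So $\hat\rho-\Delta(C)/G(C)\to0$ uniformly over these cells. The other cells have total $G$-mass at most $L_n\sqrt{r_n}\to0$. The function equal to $\Delta(C)/G(C)$ on each cell $C$ is the conditional expectation of $\rho$ given $\cA_n$. By the martingale convergence theorem, it tends to $\rho$ in $L^1(G)$. Hence
\[
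e_n:=\|\hat\rho-\rho\|_{L^1(G)}\longrightarrow0.
\]

\emph{Step 3: $\cC$ contains a nearly optimal region.}
Fix $\alpha'\in(0,\alpha)$. Let $A_n$ be the largest union of an initial segment of the sorted cells with $P_\gs(A_n)\le\alpha'$.

The largest $P_\gs$-mass of a cell tends to zero. Otherwise, K\"onig's lemma would give a decreasing sequence of cells whose intersection has positive mass. That intersection is a single point, since the partitions generate the Borel sets, and this contradicts Assumption~\ref{asm:power}(iii). It follows that $P_\gs(A_n)\to\alpha'$.

Let $\psi_n$ be a randomized upper threshold test in $\rho$ with $G\psi_n=G(A_n)$. Among tests $\psi$ with this $G$-mass, $\psi_n$ maximizes $\int\psi\rho\,dG$, while $\one_{A_n}$ maximizes $\int\psi\hat\rho\,dG$. Therefore
\[
0\le\Delta\psi_n-\Delta(A_n)\le\int(\psi_n-\one_{A_n})(\rho-\hat\rho)\,dG\le e_n.
\]
Since $P_a=G+(a-\varepsilon)\Delta$, we obtain $|P_a\psi_n-P_a(A_n)|\le e_n$ for every $a\in[0,1]$. In particular, $P_\gs\psi_n\to\alpha'>0$.

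The likelihood ratio of $P_1$ to $P_\gs$ is
\[
\frac{1+(1-\varepsilon)\rho}{1-(\varepsilon-\gs)\rho}\in[0,\infty],
\]
which is increasing in $\rho$. By the Neyman--Pearson lemma, $P_1\psi_n=\beta_\gs(P_\gs\psi_n)$ for large $n$. The concave function $\beta_\gs$ is continuous on $(0,1)$, so
\begin{equation}\label{eq:region}
P_1(A_n)\to\beta_\gs(\alpha'),\qquad
\Delta(A_n)\to d:=\frac{\beta_\gs(\alpha')-\alpha'}{1-\gs}.
\end{equation}
Here $d>0$ because $P_1\ne P_\gs$. By \eqref{eq:D}, $D(A_n)\ge c_0\Delta(A_n)-3r_n>3r_n$ for large $n$. Thus $A_n\in\cC$.

\emph{Step 4: the region is certified at level $\alpha$.}
Choose $\gamma\in(\gs,1)$ with $\gamma-\gs<\alpha-\alpha'$. By Lemma~\ref{lem:words}, some word $w\in\{0,1\}^L$ has $m_w(\gamma)<0$. By continuity, for all small $\kappa\ge0$,
\[
m_w(\gamma,\kappa):=\E\Bigl[\prod_{j:\,w_j=1}(Y_j-\gamma)\prod_{j:\,w_j=0}(1-Y_j+\kappa Y_j)\Bigr]<0.
\]
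Every Borel set can be approximated in $(P_0+P_1)$-measure by sets of the algebra $\bigcup_n\cA_n$. Assumption~\ref{asm:power}(ii) therefore provides a fixed set $B$ in this algebra with $P_0(B)>0$ and $m_w(\gamma,\kappa)<0$, where $\kappa=P_1(B)/P_0(B)$.

Let $p_n$ be the smallest grid point that is at least $P_\gamma(A_n)$. Put $g_j=\one_{A_n}-p_n$ if $w_j=1$, and $g_j=\one_B$ if $w_j=0$. For large $n$, this is a template. For a label $b\in\{0,1\}$,
\[
P_b(\one_{A_n}-p_n)=\Delta(A_n)(b-\gamma)+O(1/n),\qquad
P_b(B)=P_0(B)(1-b+\kappa b).
\]
By \eqref{eq:region} and the convergence of the word frequencies, the mean associated with this template satisfies
\[
\frac1n\sum_{i=1}^n\prod_{j=1}^LP_{y_{i+j}}g_j\ \longrightarrow\ d^{|w|}\,P_0(B)^{L-|w|}\,m_w(\gamma,\kappa)<0,
\]
where $|w|$ is the number of ones in $w$. On $\cE_n$, the average $\av g$ is within $r_n$ of this mean, and $r_n\to0$. So $\av g<-r_n$ for large $n$, and then
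\[
U(A_n)\le p_n\le\alpha'+(\gamma-\gs)+1/n\le\alpha-n^{-2}.
\]
Every point of $A_n$ is therefore rejected at level $\alpha$. By \eqref{eq:region}, $\liminf_nP_1(\pc\le\alpha)\ge\beta_\gs(\alpha')$. Letting $\alpha'\uparrow\alpha$ completes the proof.
\end{proof}

\subsubsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By Lemma~\ref{lem:words}, $(Y_1,\dots,Y_n)$ is $\gs$-scattered. Theorem~\ref{thm:converse}(a) bounds the power of every valid test by $\beta_\gs(\alpha)$, and \texttt{Pattern-Cal} is valid by Theorem~\ref{thm:main}(a). By the ergodic theorem, almost every realization of $Y$ has the law of $Y$ as its limiting law. Theorem~\ref{thm:main}(b), applied conditionally on $Y$, and Fatou's lemma give the matching lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
Since $\gs<q\pi$, the additional assumption provides a set $A$ with $P_\gs(A)<q\pi P_1(A)$. In the mutually singular case we may take $P_1(A)=1$. Choose $\alpha$ strictly between $P_\gs(A)$ and $q\pi P_1(A)$, so that $\beta_\gs(\alpha)\ge P_1(A)$.

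The proof of Theorem~\ref{thm:main}(b) shows that the conditional power satisfies $P_1(\pc\le\alpha)\ge P_1(A)-o_{\p}(1)$. Let $R_0$ be the number of test outliers with p-value at most $\alpha$. Given the reference set, $R_0$ is binomial, so $R_0/M\ge\pi P_1(A)-o_{\p}(1)$. With probability tending to one, $\alpha\le(q-n^{-2})R_0/M$, and BH then rejects all $R_0$ of these points. They form a fraction at least $P_1(A)-o_{\p}(1)$ of the test outliers.
\end{proof}

\end{document}
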